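\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\depth}{depth}

\title{Hiding Character Dependencies\\ on a Known Phylogeny}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakrabarty, Kannan and Tian showed how to detect dependence between two characters evolving on a binary tree, provided that every edge adds the same drift to their joint transition matrix and that the single-character matrices contract strongly enough. We ask how far the contraction assumption can be relaxed for a tester that is told the tree but not the matrices. For doubly stochastic matrices on at least three states, the critical value of the $1\to1$ norm is exactly $1/2$. It is exactly $1/\sqrt2$ if the drift is \emph{balanced}, that is, if it preserves the evolution of each single character. Above these values, on every tree, a mixture of dependent instances has the same leaf distribution as a mixture of independent ones, so no tester beats a coin toss in the worst case. For positive semi-definite matrices on at least three states, with a norm bound close enough to $1$, every small balanced drift can be hidden in this way on every tall complete binary tree. The use of mixtures is necessary. For doubly stochastic matrices and every norm bound below $1$, a balanced drift can be estimated from $n$ leaves at the optimal rate $n^{-1/2}$ if the matrices are known, and it can be detected from two independent samples if they are not.
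\end{abstract}

\section{Introduction}

Positions of a protein or an RNA molecule that interact tend to evolve together, and one would like to recognize this from the sequences of living species. The species are not independent samples, since they are the leaves of an evolutionary tree. Methods that take the tree into account go back at least to Maddison~\cite{Ma90} and Pagel~\cite{Pa94}.

Chakrabarty, Kannan and Tian~\cite{CKT} gave a model in which such a test can be proved correct. Each position, or \emph{character}, is a Markov random field on the tree, with its own unknown transition matrix on every edge. Dependence adds one fixed vector, which we call the drift, to each row of each joint transition matrix. Their tester counts how often each pair of states occurs at the leaves. It succeeds when the matrices are positive semi-definite (PSD) with a common eigenbasis, when they are PSD with second eigenvalue below $0.797$, and when they are doubly stochastic and contract by a factor below $1/2$. On the negative side, they describe a path of PSD matrices, with second eigenvalue reported as $0.832$, along which the drifts cancel. They note that they have no better example for doubly stochastic matrices.

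That example makes the distribution at \emph{one leaf} uniform. A tester that knows the tree can also examine the joint pattern on any group of related species. A lower bound against such a tester has to control the whole distribution of the leaves, and we know of no earlier bound of this kind for the model. In fact, for drifts that preserve the evolution of each single character, no single example can work: we show that on a large tree its leaf distribution is far from every distribution under which the two characters are independent.

We obtain lower bounds by choosing the matrices at random. We construct a random dependent instance and a random independent instance whose leaf distributions are equal. In the doubly stochastic model with at least three states this can be done on every tree, and it locates the threshold exactly. In the PSD model with at least three states it can be done on complete binary trees, once the norm bound is close enough to $1$. For the drifts just mentioned, both obstructions disappear if the tester is also given the matrices, or a second independent sample.

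Comparing two mixtures is the classical way to bound a test between composite hypotheses~\cite{LC86}. In phylogenetics, Steel, Sz\'ekely and Hendy~\cite{SSH94}, \v{S}tefankovi\v{c} and Vigoda~\cite{SV06}, and Matsen and Steel~\cite{MS07} showed that mixtures can conceal the \emph{topology} of a tree. Spaces of mixtures are dual to the linear invariants introduced by Lake~\cite{La87}, and they have been computed for several models~\cite{CFK11,CS16}. Our PSD construction uses this point of view and a convexity observation from~\cite{SV06}. The new difficulty is that the same drift must appear on every edge, and its size must not shrink as the tree grows.

\section{Preliminaries and Statement of Results}

\noindent{\bf Stochastic Model of Evolution.}
Let $T$ be a rooted tree with $n$ leaves in which every internal node has two children. An edge is \emph{pendant} if it ends at a leaf. Two characters $X,Y$ assign one of $s$ states to each node. Every edge $e$ carries doubly stochastic $s\times s$ matrices $M_e,N_e$. Let $W\subset\R^s$ be the space of vectors with sum zero. As in~\cite{CKT}, we use the norm
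\[
\|M\|=\max_{0\ne x\in W}\|x^\top M\|_1/\|x\|_1 ,
\]
which equals the largest total variation distance between two rows of $M$. It bounds the second eigenvalue in absolute value. The {\bf doubly stochastic model} with bound $\lambda\in(0,1)$ requires $\|M_e\|,\|N_e\|\le\lambda$ on all edges. The {\bf PSD model} also requires these matrices to be symmetric and positive semi-definite.

We write $u=\one/s$ and $J=\one u^\top$. The uniform law on pairs of states is $\mu$, and $\cZ=W\otimes W$ is the space of $s\times s$ matrices with zero row and column sums. The entrywise product of vectors is $\circ$. We encode the states at a node $v$ by the vectors $x_v=\be_{X_v}-u$ and $y_v=\be_{Y_v}-u$ in $W$, where $\be_a$ is a standard basis vector.

\smallskip\noindent{\bf The Dependence Model.}
We work in the uniform rank-1 model of~\cite{CKT}. A \emph{drift} is an $s\times s$ array $d$ with total sum zero, and $\|d\|_1$ is the sum of the absolute values of its entries. The pair $(X,Y)$ is a Markov random field on $T$ with transition matrices
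\[
P_e\big((a,b),(a',b')\big)=M_e(a,a')N_e(b,b')+d(a',b').
\]
An \emph{instance} consists of a root law, the matrices $M_e,N_e$, and a drift that makes all $P_e$ nonnegative. Its \emph{leaf law} is the joint distribution of both characters at all leaves. The drift is \emph{balanced} if $d\in\cZ$. This says exactly that $X$ still moves according to $M_e$, and $Y$ according to $N_e$.

A tester \emph{detects dependence} if, for fixed $s,\lambda$ and $\delta>0$, it distinguishes $d=0$ from $\|d\|_1\ge\delta$ with error probability $n^{-\Omega(1)}$, uniformly over trees and instances. Our lower bounds take the following form.

\begin{definition}
A drift $d\ne0$ is \emph{hidden} on $T$ in a model if some finite mixture of instances with drift $d$ has the same leaf law as some finite mixture of instances with drift $0$ and uniform root. All these instances must belong to the model and use the tree $T$.
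\end{definition}

If $d$ is hidden, a tester accepts with the same probability under both mixtures. It therefore errs with probability at least $1/2$ on some instance, even if it knows $T$ and only has to choose between the drifts $0$ and $d$.

\smallskip\noindent{\bf Informal Statement of Results:}
\begin{enumerate}
\item In the doubly stochastic model with $s\ge3$, dependence can be detected if $\lambda<1/2$, and some drift is hidden on every tree if $\lambda>1/2$. For balanced drifts the threshold is $1/\sqrt2$ (Theorem~\ref{thm:ds}).
\item In the PSD model with $s\ge3$ and $\lambda$ close enough to $1$, all small balanced drifts are hidden on all tall complete binary trees (Theorem~\ref{thm:psd}).
\item In both models, for every $\lambda<1$, balanced drifts can be detected by a tester that knows the tree and has either the matrices or two independent samples (Theorem~\ref{thm:known}).
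\end{enumerate}

We do not determine the critical value in the PSD model, and the constants in the last two results come from compactness. We also leave open the doubly stochastic model at the threshold itself, and above the threshold when $s=2$.

\section{The Testers, Analysis Roadmap, and Technical Challenges}

The \emph{counting tester} of~\cite{CKT} reports dependence when the numbers of leaves in two joint states differ by at least $\eps n$. It attains both thresholds in Theorem~\ref{thm:ds}. With two samples we use the following tester, whose clusters are subtrees of bounded size defined in Section~\ref{sec:known}.

\medskip
\noindent\fbox{\begin{minipage}{.96\textwidth}
\emph{Algorithm} {\bf Two-sample detection}\\
\underline{Input:} The tree, and the leaf states of independent runs $(X,Y)$, $(X',Y')$ of one instance\\
\underline{Parameter:} A threshold $\eps$

\smallskip
1. For each cluster $H$, stack the vectors at its leaves to form $x_H,y_H,x'_H,y'_H$.\\
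2. Report dependence if $\sum_H\langle x_H,x'_H\rangle\langle y_H,y'_H\rangle\ge\eps n$.
\end{minipage}}
\medskip

Both testers need concentration. The next lemma is a coarse extension of the variance bound of~\cite{CKT} to local statistics. It is proved in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
Consider a Markov random field on $T$ whose transition matrices have norm at most $\vartheta<1$. For each node $v$, let $\xi_v\in[-1,1]$ depend only on the states at $v$ and at its descendants within distance $m$. Then $\sum_v\xi_v$ has variance $O(n^{2-\eta})$, where $\eta>0$ and the implied constant depend only on $\vartheta$ and $m$.
\end{lemma}

The lemma applies to $(X,Y)$, since coupling the two coordinates separately gives $\|P_e\|=\|M_e\otimes N_e\|\le1-(1-\lambda)^2$. For the same reason it applies to two independent runs taken together.

For the doubly stochastic lower bound, it is easy to make each leaf uniform: the drift accumulates along internal edges, and the pendant edges reverse it. The internal nodes are then still non-uniform, which affects the higher correlations among the leaves. We change coordinates so that the whole effect sits in one cubic form at each node. We then reproduce that form by three pairwise independent perturbations of the incident edges (Lemma~\ref{lem:local}). This construction is local, so its constants do not depend on the tree.

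A PSD matrix cannot reverse the drift. We show that a random subtree with four leaves can, on average, apply any sufficiently small linear map to its input (Lemma~\ref{lem:bush}). If a large drift has accumulated above the subtree, a small map suffices to cancel every linear invariant of the independent model (Lemma~\ref{lem:prior}). A convexity argument then supplies the independent mixture (Lemma~\ref{lem:open}).

For the positive result we study the cross-covariance matrix of the two characters over all pairs of leaves in a cluster. Each leaf contributes one copy of $d$, and each internal node contributes a transformed copy supported on the leaves below it. The supports alone permit almost complete cancellation: on a complete binary tree, the Haar basis writes the identity, up to rank one, as a sum with one such rank-one term per internal node. We use a determinant bound (Lemma~\ref{lem:det}) to show that for $\lambda<1$ a constant fraction of the rank survives.

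\section{The Thresholds in the Doubly Stochastic Model}

\begin{theorem}\label{thm:ds}
Let $\lambda_*=1/2$ if all drifts are allowed, and let $\lambda_*=1/\sqrt2$ if only balanced drifts are allowed. Consider the doubly stochastic model with bound $\lambda$.
\begin{enumerate}
\item[(a)] If $\lambda<\lambda_*$, the counting tester with a suitable $\eps=\eps(s,\lambda,\delta)$ detects dependence.
\item[(b)] If $\lambda>\lambda_*$ and $s\ge3$, there is $\delta_0=\delta_0(s,\lambda)>0$ such that for every $\delta\in(0,\delta_0]$ some allowed drift with $\|d\|_1=\delta$ is hidden on every tree.
\end{enumerate}
\end{theorem}

Part (a) adapts the geometric series argument of~\cite[Lemma 5.8]{CKT} to the norm $\|\cdot\|$. The only addition is that a balanced drift is contracted by both characters. We prove it in Appendix~\ref{app:count}.

For part (b) we start with one character. In this section implied constants depend only on $s$, and $\delta$ is small. Identify the states with $\mathbb Z_s$ and put
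\[
h=\tfrac\delta2(\be_1-\be_{-1}),\qquad \pi=u+2h .
\]
Let $F_e$ be the permutation matrix of $a\mapsto-a$ if $e$ is pendant, and let $F_e=I$ otherwise. Define
\[
K^0_e=\tfrac12(F_e+J),\qquad K_e=K^0_e+\one h^\top .
\]
Negating the states sends $h$ to $-h$. Hence
\begin{equation}\label{eq:stat}
\pi^\top K_e=u^\top\ \text{ on pendant edges},\qquad \pi^\top K_e=\pi^\top\ \text{ on all other edges}.
\end{equation}

\begin{lemma}\label{lem:local}
On every tree there is a random family of doubly stochastic matrices $B_e=K_e^0+O(\delta^{1/3})$, taking finitely many values, with the following property. The leaf law of a character with root law $u$ and matrices $B_e$, averaged over the family, equals the leaf law of a character with root law $\pi$ and matrices $K_e$.
\end{lemma}

We deduce the theorem from the lemma before proving the lemma. Note that a leaf law is affine in each transition matrix. So if the matrices on different edges are chosen independently, the averaged leaf law is obtained by replacing each matrix with its mean.

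\begin{proof}[{\bf Proof of Theorem~\ref{thm:ds}(b)}]
Let $S_e$ be the permutation matrices of independent uniform cyclic shifts of $\mathbb Z_s$, so that $\E S_e=J$.

\emph{Arbitrary drifts.} Take $d=hu^\top$, root law $\pi\otimes u=\mu+2d$, and
\[
M_e=K_e^0,\qquad N_e=\tfrac12(S_e+J).
\]
Then $\|d\|_1=\delta$, both matrices have norm $1/2$, and $P_e\ge0$ for small $\delta$. No $P_e$ is the product of its marginals, because $N_e\ne J$. However, $\E P_e=K_e\otimes J$. By Lemma~\ref{lem:local}, the independent instances with matrices $(B_e,J)$ give the same averaged leaf law. Their norms are at most $1/2+O(\delta^{1/3})\le\lambda$.

\emph{Balanced drifts.} For an $s\times s$ matrix $B$, define
\[
\widehat B\big((a,b),(a',b')\big)=B(b-a,\,b'-a')/s .
\]
Suppose a pair of characters evolves by stochastic matrices $\widehat B_e$. Then $Y-X$ evolves by the matrices $B_e$, and the values of $X$ at the leaves are uniform and independent of each other and of $Y-X$. So the leaf law of the pair is a fixed linear function of the leaf law of $Y-X$.

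Take the balanced drift $d(a,b)=h(b-a)/s$, which has $\|d\|_1=\delta$. Take the root law $\mu+2d$, under which $Y-X$ has law $\pi$. Let
\[
M_e=N_e=M_e^0:=2^{-1/2}F_eS_e+(1-2^{-1/2})J .
\]
These matrices have norm $1/\sqrt2$, and $P_e\ge0$ for small $\delta$. Since $\E[F_eS_e\otimes F_eS_e]=\widehat F_e$ and $\E[F_eS_e]=J$, we get
\[
\E[M_e^0\otimes M_e^0]=\tfrac12\widehat F_e+\tfrac12J\otimes J=\widehat{K_e^0},\qquad \E P_e=\widehat K_e .
\]
By Lemma~\ref{lem:local}, it remains to write each $\widehat B_e$ as an average of products $M\otimes N$ allowed by the model.

Condition on the family $(B_e)$. The matrix $B_e-K_e^0$ lies in $\cZ$, so $\widehat B_e-\widehat{K_e^0}$ sums to zero over each of its four indices and lies in $\cZ\otimes\cZ$. Expanding in a product basis gives
\[
\widehat B_e-\widehat{K_e^0}=\frac1q\sum_{i=1}^qA_i\otimes A_i',\qquad q=(s-1)^4,
\]
with $A_i,A'_i\in\cZ$ of size $O(\delta^{1/6})$. Independently on each edge, choose a uniform shift $S_e$, index $i$ and sign $\sigma$, and set $M_e=M_e^0+\sigma A_i$ and $N_e=M_e^0+\sigma A'_i$. Then $\E[M_e\otimes N_e]=\widehat B_e$. For small $\delta$ these matrices are doubly stochastic, with norm at most $1/\sqrt2+O(\delta^{1/6})\le\lambda$.
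\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:local}}]
Take an orthonormal basis of $L^2(u)$ that starts with $\one$, and apply Gram--Schmidt to it in $L^2(\pi)$. Let $G$ map the new basis back to the old one. Then $G=I+O(\delta)$ and
\[
G\one=\one,\qquad u^\top(Gf\circ Gg)=\pi^\top(f\circ g),\qquad u^\top G=\pi^\top .
\]
Define $f*g=G(G^{-1}f\circ G^{-1}g)$. The bilinear map $f*g-f\circ g$ has size $O(\delta)$, takes values in $W$, and vanishes when $f$ or $g$ is constant. Therefore
\[
f*g=f\circ g+\frac1q\sum_{i=1}^q a_i\langle b_i,f\rangle\langle c_i,g\rangle,\qquad q=(s-1)^3,
\]
for some $a_i,b_i,c_i\in W$ of size $O(\delta^{1/3})$.

Since $s\ge3$, there is $w\in W$ with $\sum_a w(a)^3=1$, namely a multiple of $(2,-1,-1,0,\dots,0)$. Choose a uniform index $i$ and uniform signs $\sigma_1,\sigma_2$, all independent, and put
\[
C^0=I+\sigma_1\sigma_2\,a_iw^\top,\qquad C^1=I+\sigma_1\,wb_i^\top,\qquad C^2=I+\sigma_2\,wc_i^\top .
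\]
These matrices have row and column sums $1$. When we expand $C^0(C^1f\circ C^2g)$, the terms with exactly one or two of the three perturbations have mean zero. As $w^\top(w\circ w)=1$, this gives
\begin{equation}\label{eq:star}
\E\big[C^0(C^1f\circ C^2g)\big]=f*g .
\end{equation}

Give each internal node $v$ an independent copy $(C_v^0,C_v^1,C_v^2)$ of this triple. For the edge $e_j$ from $v$ to its child $v_j$, $j=1,2$, define
\[
B_{e_j}=\begin{cases}C_v^j\,GK_{e_j}&\text{if $v_j$ is a leaf},\\ C_v^j\,GK_{e_j}G^{-1}\,C^0_{v_j}&\text{otherwise.}\end{cases}
\]
By~\eqref{eq:stat} and the properties of $G$, each $B_e$ has row and column sums $1$. It equals $K_e^0+O(\delta^{1/3})$, so its entries are positive for small $\delta$.

We compare the leaf laws by Felsenstein's recursion~\cite{Fe81}. Fix a function $f_\ell=\tilde f_\ell\in\R^s$ at each leaf, and set
\[
f_v=K_{e_1}f_{v_1}\circ K_{e_2}f_{v_2},\qquad \tilde f_v=B_{e_1}\tilde f_{v_1}\circ B_{e_2}\tilde f_{v_2}.
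\]
The expectations of $\prod_\ell f_\ell(X_\ell)$ in the two processes are $\pi^\top f_{\rm root}$ and $u^\top\tilde f_{\rm root}$. We claim that $\E[C_v^0\tilde f_v]=Gf_v$ at every internal node. Write $B_{e_j}\tilde f_{v_j}=C_v^jg_j$, where $g_j$ depends only on the triples in the subtree of $v_j$. Then $g_1$, $g_2$ and the triple at $v$ are independent. Also $\E g_j=GK_{e_j}f_{v_j}$, directly if $v_j$ is a leaf and by induction otherwise. Now~\eqref{eq:star} gives
\[
\E[C_v^0\tilde f_v]=(GK_{e_1}f_{v_1})*(GK_{e_2}f_{v_2})=Gf_v .
\]
At the root, $\E[u^\top\tilde f_{\rm root}]=\E[u^\top C^0_{\rm root}\tilde f_{\rm root}]=u^\top Gf_{\rm root}=\pi^\top f_{\rm root}$.
\end{proof}

The dependent instances above have root law $\mu+2d$, as~\cite{CKT} permits. Replacing it by $\mu$ changes the leaf law by at most $\delta$ in total variation. So even with a uniform root, every tester errs with probability at least $(1-\delta)/2$ on some instance.

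\section{Hiding Dependence in the Positive Semi-definite Model}

\begin{theorem}\label{thm:psd}
For every $s\ge3$ there are $\lambda<1$, $\delta_0>0$ and $k_0$ with the following property. In the PSD model with bound $\lambda$, every balanced drift with $0<\|d\|_1\le\delta_0$ is hidden on every complete binary tree of height at least $k_0$. All instances can be taken to have a uniform root.
\end{theorem}

The condition $s\ge3$ is necessary. For $s=2$ all PSD stochastic matrices share an eigenbasis, and the counting tester works for every $\lambda<1$~\cite[Theorem 5.1]{CKT}.

Let $\cM$ be the set of symmetric PSD stochastic matrices. Let $\cM^\circ$ consist of the positive definite ones with positive entries. The set $\cM^\circ$ is dense in $\cM$, it is open in the affine space of symmetric matrices with row sums $1$, and its members have norm less than $1$.

Let $p$ be a signed measure on pairs of leaf patterns. We write $\cI(p)$ for the list of the integrals
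\[
p\,[\,x_\ell\,g(Y)\,]\quad\text{and}\quad p\,[\,g(X)\,y_\ell\,],
\]
where $\ell$ ranges over the leaves and $g$ over the indicator functions of leaf patterns. The leaf law of an independent instance with uniform root has $\cI(p)=0$. The first lemma says that locally there are no other constraints.

\begin{lemma}\label{lem:open}
Fix $s\ge3$, a tree and $\lambda>0$. Let $\mathcal H$ be the convex hull of the leaf laws of instances with drift $0$, uniform root, and matrices in $\cM^\circ$ of norm less than $\lambda$. Then $\mathcal H$ is open in the affine space $\mathcal A$ of signed measures $p$ with mass $1$ and $\cI(p)=0$.
\end{lemma}

A \emph{bush} is a tree with seven edges. Its top node $o$ has one child $v_0$, the node $v_0$ has children $v_1,v_2$, and each of these has two leaves as children. Let $V_0$ be the space of signed measures of mass zero on the patterns of one character at the four leaves. A choice of matrices $\theta\in\cM^7$ carries signed measures at $o$ to signed measures at the leaves, and so defines a linear map $\Phi_\theta:W\to V_0$. For $\omega=(\theta,\theta')\in\cM^{14}$, let $p_{\omega,d,\rho}$ be the leaf law of the bush with matrices $\theta$ for $X$, matrices $\theta'$ for $Y$, drift $d$, and law $\mu+\rho d$ at $o$. It is defined as a signed measure for all $d$ and $\rho$.

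\begin{lemma}\label{lem:prior}
For $s\ge3$ there are $\rho_0$ and a finite set $\Omega\subset(\cM^\circ)^{14}$ with the following property. For every balanced $d\ne0$ and every $\rho\ge\rho_0$, some probability distribution $\nu$ on $\Omega$ satisfies
\[
\E_\nu\Phi_\theta=0,\qquad\E_\nu\Phi_{\theta'}=0,\qquad\E_\nu\,\cI(p_{\omega,d,\rho})=0 .
\]
\end{lemma}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:psd}}]
Choose $\gamma\in(0,1)$ and $k$ so that $\rho:=\sum_{j=0}^k\gamma^{2j}\ge\rho_0$. Choose $\lambda<1$ larger than $\gamma$ and larger than the norms of all matrices occurring in $\Omega$.

A \emph{block} is a complete binary tree of height $k+3$. On its first $k$ levels of edges put $M_e=N_e=\gamma I+(1-\gamma)J$. Its remaining edges form $2^{k+1}$ bushes. Draw their matrices independently from the distribution $\nu$ of Lemma~\ref{lem:prior}. Use the drift $d$ and the root law $\mu+d$, and let $p_d$ be the averaged leaf law of the block. Only finitely many matrices occur and all have positive entries, so these are valid instances when $d$ is small.

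We first check that $p_d\in\mathcal A$. An upper edge sends the law $\mu+td$ to $\mu+(\gamma^2t+1)d$, so the top of each bush has law $\mu+\rho d$. Given the states at the tops, the bushes are independent under the averaged law. Since $d$ is balanced and $\E_\nu\Phi_{\theta'}=0$, the averaged law of $Y$ at the leaves of a bush does not depend on the state at its top. Write the indicator $g$ as a product of indicators $g_B$, one for each bush $B$, and let $B_0$ be the bush containing $\ell$. Then
\[
p_d[x_\ell\,g(Y)]=p_d[x_\ell\,g_{B_0}(Y)]\prod_{B\ne B_0}p_d[g_B(Y)]=0
\]
by the third condition of Lemma~\ref{lem:prior}. The same argument applies with $X$ and $Y$ exchanged.

Let $p_0$ be the averaged leaf law with the same random matrices, drift $0$ and a uniform root. Whatever $\nu$ is, $p_0$ lies in the convex hull of one fixed finite subset of $\mathcal H$. By Lemma~\ref{lem:open}, this compact set has positive distance from $\mathcal A\setminus\mathcal H$. Moreover $p_d=p_0+O(\|d\|_1)$, uniformly in $\nu$. Hence $p_d\in\mathcal H$ when $\|d\|_1\le\delta_0$, for some $\delta_0>0$ depending only on $s$. That is, $p_d$ is also the leaf law of a finite mixture of independent instances on the block.

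Finally, take a complete binary tree of height at least $k_0=k+4$. Its lowest $k+3$ levels of edges form blocks. Put $M_e=N_e=J$ on all higher edges. The states at the roots of the blocks are then independent, with law $\mu+d$ under drift $d$ and law $\mu$ under drift $0$. Choose the matrices independently in each block, from the dependent or the independent mixture respectively. In both cases the averaged leaf law is the product of copies of $p_d$.
\end{proof}

\subsection{Mixtures of independent instances}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:open}}]
Let $L_\theta$ be the leaf law of one character with a uniform root and matrices $\theta$ as in the statement. We first show that these laws span the space $V$ of signed measures that integrate every $x_\ell$ to zero. They clearly lie in $V$.

Suppose a function $F$ on leaf patterns has mean zero under every $L_\theta$. Using $\R^s=\R\one\oplus W$ at each leaf, write $F=\sum_SF_S$, where $S$ ranges over sets of leaves and $F_S\in W^{\otimes S}$. The identity $L_\theta[F]=0$ is polynomial and holds on a nonempty open set, so it holds for all symmetric matrices with row sums $1$. Substitute $M_e=J+t_ew_ew_e^\top$ with $w_e\in W$. Setting all $t_e=0$ gives $F_\emptyset=0$.

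For $|S|\ge2$, let $T_S$ be the smallest subtree connecting $S$. For a leaf $\ell$, write $w_\ell$ for the vector on its pendant edge. The coefficient of $\prod_{e\in T_S}t_e$ in $L_\theta[F]$ is a positive multiple of
\[
\Big\langle F_S,\bigotimes_{\ell\in S}w_\ell\Big\rangle\cdot\prod_{v}\ \sum_a\ \prod_{e\in T_S,\ e\ni v}w_e(a),
\]
where $v$ ranges over the nodes of $T_S$ outside $S$. Each such node has degree two or three in $T_S$. The product over $v$ is therefore a nonzero polynomial, as one sees by taking every $w_e=(2,-1,-1,0,\dots,0)$. So the first factor vanishes identically, and $F_S=0$. Only the terms with $|S|=1$ remain, and they annihilate $V$. This proves that the $L_\theta$ span $V$.

It follows that the laws $L_\theta\otimes L_{\theta'}$ span $V\otimes V$, which is the kernel of $\cI$. Thus $\mathcal A$ is the affine hull of $\mathcal H$.

The last step follows~\cite[Lemma 9]{SV06}. If some point of $\mathcal H$ were not interior, a nonconstant affine function on $\mathcal A$ would attain its minimum over $\mathcal H$ there. It would then attain it at some $L_\theta\otimes L_{\theta'}$. In affine coordinates on the matrices, this function is a polynomial of degree at most one in each variable, and the parameters range over an open set. Such a polynomial is harmonic, so it has no local minimum unless it is constant. The affine function would then be constant on $\mathcal H$, hence on $\mathcal A$, a contradiction.
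\end{proof}

\subsection{Cancelling the invariants}

We use the fact that $0$ is interior to the convex hull of a subset of a finite-dimensional space exactly when no nonzero linear functional is nonnegative on the subset.

\begin{lemma}\label{lem:bush}
For $s\ge3$, the convex hull of $\{\Phi_\theta:\theta\in\cM^7\}$ contains a neighborhood of $0$ in $\Hom(W,V_0)$.
\end{lemma}

\begin{proof}
Let $X_o$ be uniform. Every linear functional of $\Phi_\theta$ has the form $\E_\theta F$, where $F=\sum_{S\ne\emptyset}F_S$ and $F_S\in W\otimes W^{\otimes S}$ is a function of $X_o$ and of the states on a set $S$ of leaves. Suppose that $F\ne0$ and that $\E_\theta F\ge0$ for all $\theta$. Choose an inclusion-minimal $S$ with $F_S\ne0$. By symmetry, assume that $S$ contains a child of $v_1$.

Take vectors $w_0$ and $(w_\ell)_{\ell\in S}$ in $W$, and a small $t>0$. Put $J+tw_0w_0^\top$ on the top edge, $J+tw_\ell w_\ell^\top$ on the pendant edge of each $\ell\in S$, and $J$ on the other pendant edges. Put $M_2=(I+J)/2$ on the edge into $v_2$ and an arbitrary $M_1\in\cM$ on the edge into $v_1$. All these matrices lie in $\cM$. A term $F_{S'}$ with $S'\not\subseteq S$ has mean zero, so minimality gives
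\begin{equation}\label{eq:sign}
\E_\theta F=\frac{t^{|S|+1}}s\,\Big\langle F_S,\ w_0\otimes\bigotimes_{\ell\in S}w_\ell\Big\rangle\cdot\beta^\top M_1\alpha_1,\qquad\beta=w_0\circ M_2\alpha_2 .
\end{equation}
Here $\alpha_j$ is the entrywise product of the $w_\ell$ over the children of $v_j$ in $S$, and an empty product is $\one$.

We choose the vectors so that the last factor can take either sign. Below $v_2$, take $w_\ell=s\be_1-\one$. Then $M_2\alpha_2$ has no zero entry, whether $S$ contains zero, one or two children of $v_2$. Since $s\ge3$, we can choose $w_0\ne0$ orthogonal to $\one$ and to $M_2\alpha_2$. This makes $\beta$ a nonzero vector of $W$. Below $v_1$, take $w_\ell=s\be_i-\one$, with $i$ chosen so that this vector is not parallel to $\beta$. The projection $\bar\alpha$ of $\alpha_1$ on $W$ is $s\be_i-\one$ or $(s-2)(s\be_i-\one)$, so $\bar\alpha$ and $\beta$ are linearly independent. For $M_1=J+zz^\top$ with a short $z\in W$, we have
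\[
\beta^\top M_1\alpha_1=\langle\beta,z\rangle\langle\bar\alpha,z\rangle .
\]
This is positive for one choice of $z$ and negative for another.

Keep these two matrices $M_1$ fixed. Both strict inequalities for $\beta^\top M_1\alpha_1$ persist when $w_0$ and the $w_\ell$ vary in a small open set. Since~\eqref{eq:sign} is always nonnegative, its inner product vanishes on that open set. Hence $F_S=0$, a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:prior}}]
The measure $p_{\omega,d,\rho}$ is a sum over internal states of a product of eight factors: the law at $o$ and the seven matrices $P_e$. Split each factor into its independent part and its drift part, and expand. The drift part of $P_e$ does not depend on the state of the parent. So each term is a product over the components obtained by deleting the edges that use their drift part.

A component that starts with $d$ gives zero when summed over all its $X$-states, because $d$ is balanced and the matrices are stochastic. The same holds for its $Y$-states. If a term uses $d$ at least twice, then for any leaf $\ell$ some component that starts with $d$ misses $\ell$. Such a term contributes nothing to $\cI$. Neither does the term without $d$. The terms that use $d$ exactly once lie in $V_0\otimes V_0$. Therefore
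\begin{equation}\label{eq:linear}
\cI(p_{\omega,d,\rho})=\rho\,\cI\big((\Phi_\theta\otimes\Phi_{\theta'})d\big)+\cI(\Delta_\omega d),
\end{equation}
where $\Delta_\omega:\cZ\to V_0\otimes V_0$ is linear and does not depend on $\rho$. In particular, we may assume that $\|d\|_1=1$.

Fix such a $d$, and consider the points
\[
\Xi_d(\omega)=\Big(\Phi_\theta,\ \Phi_{\theta'},\ \cI\big((\Phi_\theta\otimes\Phi_{\theta'})d\big)\Big)\ \in\ \Hom(W,V_0)^2\times\cI(V_0\otimes V_0).
\]
Suppose a linear functional $(\psi_1,\psi_2,\psi_3)$ is nonnegative on all of them. Averaging over $\theta$ and $\theta'$ independently and using Lemma~\ref{lem:bush}, we get
\[
\psi_1(\Phi)+\psi_2(\Phi')+\psi_3\big(\cI((\Phi\otimes\Phi')d)\big)\ge0
\]
for all $\Phi,\Phi'$ near $0$. Setting $\Phi'=0$ gives $\psi_1=0$, and likewise $\psi_2=0$. Replacing $\Phi$ by $-\Phi$ shows that the third term vanishes. As $d\ne0$, the tensors $(\Phi\otimes\Phi')d$ with $\Phi,\Phi'$ of rank one span $V_0\otimes V_0$. So $\psi_3=0$ as well.

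Thus $0$ is interior to the convex hull of the points $\Xi_d(\omega)$, and hence to the hull of finitely many of them. This property survives small changes to those finitely many points. We may therefore move the corresponding $\omega$ into $(\cM^\circ)^{14}$. We may then let $d$ vary in a neighborhood, and add $\rho^{-1}\cI(\Delta_\omega d)$ to the third coordinate for any sufficiently large $\rho$. By~\eqref{eq:linear}, a convex combination of the resulting points that equals $0$ is a distribution $\nu$ as required. Finitely many of these neighborhoods cover the unit sphere of $\cZ$. Let $\Omega$ be the union of their finite sets, and let $\rho_0$ be the largest of their bounds on $\rho$.
\end{proof}

\section{Detection with Known Matrices or Two Samples}\label{sec:known}

In this section the drift is balanced, and the tree and the root law are arbitrary. The letters $c,C$ denote positive constants that depend only on $s$ and $\lambda$ and may change from line to line.

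\begin{theorem}\label{thm:known}
Consider balanced drifts in the doubly stochastic model, with any $s\ge2$ and any bound $\lambda<1$.
\begin{enumerate}
\item[(a)] From the tree, the matrices $M_e,N_e$ and one sample of the leaf states, one can compute an estimate $\hat d$ with $\mathbf P\big[\|\hat d-d\|_1\ge t\big]\le Ce^{-cnt^2}$ for all $t>0$.
\item[(b)] Algorithm {\bf Two-sample detection}, with a suitable $\eps=\eps(s,\lambda,\delta)$, detects dependence without knowing the matrices.
\end{enumerate}
\end{theorem}

The rate $n^{-1/2}$ in (a) is optimal, because when all matrices equal $J$ the leaves are $n$ independent draws from $\mu+d$. The following consequence, proved in Appendix~\ref{app:tv}, shows that our lower bounds for balanced drifts cannot be obtained from a single pair of instances.

\begin{corollary}\label{cor:tv}
In the setting of Theorem~\ref{thm:known}, the leaf law of an instance with drift $d$ has total variation distance at least $1-Ce^{-cn\|d\|_1^2}$ from every law under which the two leaf patterns are independent.
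\end{corollary}

A \emph{cluster} is a connected set $H$ of internal nodes, together with $|H|$ chosen leaves whose parents lie in $H$. It is an \emph{$m$-cluster} if $m\le|H|<2m$. The next claim is proved in Appendix~\ref{app:cluster}.

\begin{claim}\label{clm:cluster}
A tree with $n\ge2m$ leaves contains at least $n/(8m)$ disjoint $m$-clusters.
\end{claim}

For an ancestor $v$ of a leaf $\ell$, let $M_{v\ell}$ and $N_{v\ell}$ be the products of the matrices along the path from $v$ to $\ell$. Set both to $0$ if $v$ is not an ancestor of $\ell$. Define a block matrix $A_H(d)$, indexed by the chosen leaves, by
\[
A_H(d)_{\ell\ell'}=[\ell=\ell']\,d+\sum_{v\in H}M_{v\ell}^\top\,d\,N_{v\ell'} ,
\]
where $[\ell=\ell']$ is $1$ if the leaves agree and $0$ otherwise.

For an edge $e$ from $v$ to $v'$, the conditional means of $x_{v'}$, $y_{v'}$ and $x_{v'}y_{v'}^\top$ given the states at $v$ are $M_e^\top x_v$, $N_e^\top y_v$ and $M_e^\top x_vy_v^\top N_e+d$. Apply the third formula from the top node $z$ of $H$ down to the last common ancestor of $\ell$ and $\ell'$, and apply the first two below it. This gives
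\begin{equation}\label{eq:cov}
\E[x_\ell y_{\ell'}^\top\mid X_z,Y_z]=A_H(d)_{\ell\ell'}+M_{z\ell}^\top(x_zy_z^\top-d)N_{z\ell'} .
\end{equation}
Let $x_H,y_H$ be the stacked vectors at the chosen leaves. Let $\Pi_H$ be the orthogonal projection whose kernel is the column space of the stacked matrix $(M_{z\ell}^\top)_\ell$. This kernel has dimension at most $s$, and
\begin{equation}\label{eq:proj}
\E[\Pi_Hx_Hy_H^\top\mid X_z,Y_z]=\Pi_HA_H(d).
\end{equation}
The main point is that the right side cannot vanish on a large cluster.

\begin{lemma}\label{lem:rank}
For every balanced $d\ne0$ and every $\lambda<1$ there is $\kappa=\kappa(d,\lambda)>0$ such that $\rank A_H(d)\ge\kappa|H|$ for every cluster $H$ and all doubly stochastic matrices $M_e,N_e$ of norm at most $\lambda$.
\end{lemma}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:known}}]
Write $\|\cdot\|_F$ for the Frobenius norm and $\sigma_j$ for the $j$th largest singular value. Fix $d_0\in\cZ$ with $\|d_0\|_F=1$. By Lemma~\ref{lem:rank}, there is an $m$ such that $\sigma_{s+1}(A_H(d_0))>0$ for all $m$-clusters. There are finitely many shapes of $m$-clusters, and their matrices range over a compact set. So $\sigma_{s+1}(A_H(d))$ is bounded below by a positive constant for all $m$-clusters and all $d$ in a neighborhood of $d_0$.

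Cover the unit sphere of $\cZ$ by finitely many such neighborhoods. For each of the resulting values of $m$, take the clusters of Claim~\ref{clm:cluster}. All sums below run over this list, which depends only on $T$, $s$ and $\lambda$. We may assume that $n$ is large, by increasing $C$. Since $A-\Pi_HA$ has rank at most $s$, we have $\|\Pi_HA\|_F\ge\sigma_{s+1}(A)$. Hence
\begin{equation}\label{eq:frame}
\sum_H\|\Pi_HA_H(d')\|_F^2\ge cn\|d'\|_F^2\qquad\text{for all }d'\in\cZ .
\end{equation}

(a) Let $\hat d$ minimize $\sum_H\|\Pi_H(x_Hy_H^\top-A_H(d'))\|_F^2$ over $d'\in\cZ$. Put $\zeta_H=\Pi_H(x_Hy_H^\top-A_H(d))$. The normal equations and~\eqref{eq:frame} give
\[
cn\|\hat d-d\|_F^2\le\sum_H\|\Pi_HA_H(\hat d-d)\|_F^2=\sum_H\langle A_H(\hat d-d),\zeta_H\rangle .
\]
For an orthonormal basis $(b_i)$ of $\cZ$, it follows that
\[
\|\hat d-d\|_1\le\frac Cn\,\max_i\Big|\sum_H\langle A_H(b_i),\zeta_H\rangle\Big| .
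\]
Fix $m$, and order the $m$-clusters by the depth of their top nodes. The leaves of the clusters preceding $H$ lie outside the subtree of the top of $H$. By the Markov property and~\eqref{eq:proj}, the terms $\langle A_H(b_i),\zeta_H\rangle$ are martingale differences. There are at most $n$ of them, and each is at most $C$ in absolute value, since $\|d\|_1\le2$ in any instance. By Azuma's inequality~\cite{Az67}, their sum exceeds $nt$ in absolute value with probability at most $2e^{-cnt^2}$. A union bound over $m$ and $i$ proves (a).

(b) The statistic equals $\sum_H\langle x_Hy_H^\top,\,x'_Hy_H'^\top\rangle$, so its mean is $\sum_H\|\E\,x_Hy_H^\top\|_F^2$. By~\eqref{eq:proj} and~\eqref{eq:frame}, this is at least $cn\|d\|_1^2$. If $d=0$, then $\E\,x_zy_z^\top=O(\lambda^{2\depth(z)})$. At most $2\sqrt n$ nodes have depth at most $\frac12\log_2n$, so in this case~\eqref{eq:cov} shows that the mean is $o(n)$. Lemma~\ref{lem:var} and Chebyshev's inequality complete the proof, with $\eps=c\delta^2/2$.
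\end{proof}

\subsection{Bounding the rank}

Let $U$ be an $s\times r$ matrix whose columns are orthonormal vectors of $W$. For a cluster $H$, put $q=r|H|$. Let $\Phi$ be the $q\times q$ matrix with blocks
\[
\Phi_{\ell v}=U^\top M_{v\ell}^\top U\qquad(\ell\text{ a chosen leaf},\ v\in H).
\]
This matrix may have large singular values. The next lemma bounds their geometric mean, in a form that tolerates a few zero singular values.

\begin{lemma}\label{lem:det}
For every $\eps>0$, we have $\det(\Phi^\top\Phi+\eps^2I)\le(\sqrt\lambda+\eps)^{2q}$.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:rank}}]
Let $d=U\Sigma_0U'^\top$ be a singular value decomposition with $\Sigma_0$ invertible of size $r$. The columns of $U$ and $U'$ lie in $W$. Define $\Phi$ from $U$ and the $M_e$, and define $\Psi$ in the same way from $U'$ and the $N_e$. Let $\Sigma$ be block diagonal with $|H|$ copies of $\Sigma_0$. Multiplying every block of $A_H(d)$ by $U^\top$ on the left and by $U'$ on the right gives
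\[
\Sigma+\Phi\Sigma\Psi^\top .
\]
Let $t\le\rank A_H(d)$ be the rank of this matrix. If $t=q$ we are done, so assume $t<q$.

Let $\tau(B)$ be the product of the $q-t$ largest singular values of $B$. It is the operator norm of an exterior power of $B$, so it is submultiplicative. Take $\eps=(1-\sqrt\lambda)/2$. Lemma~\ref{lem:det} gives
\[
\eps^t\,\tau(\Phi)\le\prod_j\big(\sigma_j(\Phi)^2+\eps^2\big)^{1/2}\le(1-\eps)^q,
\]
and the same bound holds for $\Psi$. Also $\tau(\Sigma)\tau(\Sigma^{-1})\le\chi^t$, where $\chi$ is the ratio of the largest to the smallest diagonal entry of $\Sigma_0$.

The matrix $\Sigma^{-1}\Phi\Sigma\Psi^\top$ acts as $-I$ on the kernel of $\Sigma+\Phi\Sigma\Psi^\top$, which has dimension $q-t$. Therefore
\[
1\le\tau(\Sigma^{-1}\Phi\Sigma\Psi^\top)\le\chi^t\eps^{-2t}(1-\eps)^{2q},
\qquad\text{so}\qquad
t\ge\frac{2\log\frac1{1-\eps}}{\log(\chi/\eps^2)}\,q .
\]
Since $q\ge|H|$, the lemma follows.
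\end{proof}

The remaining proof uses a factorization that respects the order of the tree. It is a finite analogue of the inner--outer factorization of triangular operators~\cite{Ar75}.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:det}}]
Stack $\Phi$ on top of $\eps I$, and index the block rows of $\eps I$ by the nodes of $H$. A column belonging to $v$ is then supported on rows that belong to the subtree of $v$. Apply Gram--Schmidt to the columns, treating descendants before ancestors. Incomparable nodes have disjoint subtrees. So, by induction, each orthonormalized column belonging to $v$ is also supported on the subtree of $v$.

Let $Q$ be the upper half of the orthonormalized matrix. Its Euclidean operator norm is at most $1$, and $Q_{\ell v}=0$ unless $v$ is an ancestor of $\ell$. Let $t_j>0$ be the inner product of the $j$th column with its orthonormalized version. Then
\[
\det(\Phi^\top\Phi+\eps^2I)=\prod_jt_j^2,\qquad\sum_jt_j\le\tr(Q^\top\Phi)+\eps q .
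\]
By the inequality of arithmetic and geometric means, it suffices to show that $\tr(Q^\top\Phi)\le\sqrt\lambda\,q$.

Every singular value $\sigma$ of $M_e$ on $W$ is at most $\sqrt\lambda$. Indeed, if $x\in W$ is an eigenvector of $M_eM_e^\top$ with eigenvalue $\sigma^2$, then $\sigma^2\|x\|_1=\|x^\top M_eM_e^\top\|_1\le\lambda\|x\|_1$, because $M_e^\top$ is stochastic.

Now run the single character $X$ from a uniform state at the top of $H$, so that every $X_v$ is uniform. For $v\in H$, and for a chosen leaf $\ell$ with parent $\ell^-$, define
\[
f_v=\sqrt s\,U^\top\be_{X_v},\qquad g_\ell=\sqrt s\,U^\top M_{\ell^-\ell}^\top\,\be_{X_{\ell^-}} .
\]
Then $\E\|f_v\|_2^2=r$ and $\E\|g_\ell\|_2^2=\|M_{\ell^-\ell}U\|_F^2\le\lambda r$. If $v$ is an ancestor of $\ell$, the Markov property gives $\E[g_\ell f_v^\top]=\Phi_{\ell v}$. For all other pairs $Q_{\ell v}=0$. Writing $f$ and $g$ for the stacked vectors, we conclude that
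\[
\tr(Q^\top\Phi)=\E[g^\top Qf]\le\big(\E\|g\|_2^2\ \E\|f\|_2^2\big)^{1/2}\le\sqrt\lambda\,q .\qedhere
\]
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

Let $k=\lfloor\frac14\log_2n\rfloor$. There are $O(n4^{k+m})=O(n^{3/2})$ pairs of nodes at distance at most $2(k+m)$, and each contributes a covariance of at most $1$.

In any other pair $v,v'$, one node, say $v$, lies more than $k+m$ edges below the last common ancestor. Let $z$ be the ancestor of $v$ at distance $k$. Then $\xi_{v'}$ involves no state in the subtree of $z$. By the Markov property, the covariance of $\xi_v$ and $\xi_{v'}$ is unchanged if we replace $\xi_v$ by its conditional mean given the state at $z$. The norm is submultiplicative, so this conditional mean varies by at most $2\vartheta^k$. The variance is therefore $O(n^{3/2}+n^2\vartheta^k)=O(n^{2-\eta})$. \qed

\section{Proof of Theorem~\ref{thm:ds}(a)}\label{app:count}

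For an edge $e$ from $v$ to $v'$ and any drift $d$, double stochasticity gives
\begin{gather*}
\E x_{v'}=M_e^\top\E x_v+d\one,\qquad\E y_{v'}=N_e^\top\E y_v+d^\top\one,\\
\E[x_{v'}y_{v'}^\top]=M_e^\top\E[x_vy_v^\top]N_e+(I-J)\,d\,(I-J).
\end{gather*}
The three expectations are linear coordinates for the difference between the law at a node and $\mu$. The three added terms are the same coordinates of $d$.

The linear parts of the first two recursions contract $\|\cdot\|_1$ on $W$ by $\kappa=\lambda$. The linear part of the third contracts by $\kappa=\lambda^2$ in the following norm on $\cZ$:
\[
|R|=\inf\Big\{\sum_i\|a_i\|_1\|b_i\|_1\ :\ R=\sum_ia_ib_i^\top,\ a_i,b_i\in W\Big\}.
\]
In a recursion with added term $b$ and contraction factor $\kappa$, the value at a leaf $\ell$ is within $\frac\kappa{1-\kappa}|b|+O(\kappa^{\depth(\ell)})$ of $b$ in the relevant norm. The average of $\kappa^{\depth(\ell)}$ over the leaves is $o(1)$, since at most $2\sqrt n$ nodes have depth at most $\frac12\log_2n$. So the average value over the leaves is $o(1)$ if $b=0$. In general it has norm at least
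\[
\frac{1-2\kappa}{1-\kappa}\,|b|-o(1).
\]

If $\lambda<1/2$, the coefficient is positive in all three recursions. If $d$ is balanced and $\lambda<1/\sqrt2$, it is positive in the third, where $b=d$. In either case, when $\|d\|_1\ge\delta$, the expected frequencies of the joint states are at distance at least $c\delta-o(1)$ from $\mu$, for some $c=c(s,\lambda)>0$. When $d=0$ they are within $o(1)$ of $\mu$. Lemma~\ref{lem:var} and Chebyshev's inequality finish the proof. \qed

\section{Proof of Corollary~\ref{cor:tv}}\label{app:tv}

Let $p$ be the leaf law, with marginals $p_X$ and $p_Y$. Since $d$ is balanced, $p_X\otimes p_Y$ is the leaf law of the instance with the same matrices, drift $0$, and the product of the two root marginals as its root law. Applying Theorem~\ref{thm:known}(a) to both instances and the event $\|\hat d\|_1\ge\|d\|_1/2$ gives
\[
\sum\min(p,\,p_X\otimes p_Y)\le Ce^{-cn\|d\|_1^2}.
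\]

Let $p'=p'_X\otimes p'_Y$ be any product law, and put $\alpha=\sum\min(p,p')$. The set where $p_X<\frac\alpha4p'_X$ has $p$-mass at most $\alpha/4$, and so does the set where $p_Y<\frac\alpha4p'_Y$. Outside these two sets, $\min(p,p')$ has mass at least $\alpha/2$, and $\min(p,p_X\otimes p_Y)\ge(\alpha/4)^2\min(p,p')$. Hence $\alpha^3/32\le Ce^{-cn\|d\|_1^2}$. The total variation distance between $p$ and $p'$ is $1-\alpha$. \qed

\section{Proof of Claim~\ref{clm:cluster}}\label{app:cluster}

Consider the tree formed by the $n-1$ internal nodes. Repeatedly choose a lowest node whose remaining subtree has at least $m$ nodes, and remove that subtree. Each removed set is connected and has between $m$ and $2m-1$ nodes. Fewer than $m$ nodes remain at the end, so the number of sets is $k\ge(n-m)/(2m)\ge n/(4m)$.

Exactly $|H|+1$ edges of $T$ leave a set $H$ downwards. Each ends at a leaf or at the top of another set. There are at most $k$ edges of the second kind in total, so at least $k/2$ sets have at most one. Each of these sets has at least $|H|$ leaves attached to it. \qed

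\begin{thebibliography}{99}

\bibitem{Ar75} {\sc W. Arveson.} Interpolation problems in nest algebras. {\em J. Funct. Anal.} {\bf 20}:208--233 (1975).

\bibitem{Az67} {\sc K. Azuma.} Weighted sums of certain dependent random variables. {\em T\^ohoku Math. J.} {\bf 19}:357--367 (1967).

\bibitem{CFK11} {\sc M. Casanellas, J. Fern\'andez-S\'anchez, and A. Kedzierska.} The space of phylogenetic mixtures for equivariant models. arXiv:1110.0920 (2011).

\bibitem{CS16} {\sc M. Casanellas and M. Steel.} Phylogenetic mixtures and linear invariants for equal input models. arXiv:1602.04671 (2016).

\bibitem{CKT} {\sc D. Chakrabarty, S. Kannan, and K. Tian.} Detecting character dependencies in stochastic models of evolution. arXiv:1112.5508.

\bibitem{Fe81} {\sc J. Felsenstein.} Evolutionary trees from DNA sequences: a maximum likelihood approach. {\em J. Mol. Evol.} {\bf 17}:368--376 (1981).

\bibitem{La87} {\sc J. A. Lake.} A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. {\em Mol. Biol. Evol.} {\bf 4}:167--191 (1987).

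\bibitem{LC86} {\sc L. Le Cam.} {\em Asymptotic Methods in Statistical Decision Theory.} Springer, New York, 1986.

\bibitem{Ma90} {\sc W. Maddison.} A method for testing the correlated evolution of two binary characters: are gains or losses concentrated on certain branches of a phylogenetic tree? {\em Evolution} {\bf 44}:539--557 (1990).

\bibitem{MS07} {\sc F. A. Matsen and M. Steel.} Phylogenetic mixtures on a single tree can mimic a tree of another topology. {\em Syst. Biol.} {\bf 56}:767--775 (2007).

\bibitem{Pa94} {\sc M. Pagel.} Detecting correlated evolution on phylogenies: a general method for the comparative analysis of discrete characters. {\em Proc. R. Soc. Lond. B} {\bf 255}:37--45 (1994).

\bibitem{SSH94} {\sc M. Steel, L. Sz\'ekely, and M. Hendy.} Reconstructing trees when sequence sites evolve at variable rates. {\em J. Comput. Biol.} {\bf 1}:153--163 (1994).

\bibitem{SV06} {\sc D. \v{S}tefankovi\v{c} and E. Vigoda.} Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. arXiv:q-bio/0609038 (2006).

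\end{thebibliography}
\end{document}
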